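\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}\newcommand{\bGa}{\mathbf\Gamma}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}\newcommand{\br}{\mathbf r}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\by}{\mathbf y}

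\title{Linear work and logarithmic depth on full and adaptive sparse\\
space-time grids for parabolic equations with\\
separable, piecewise H\"older coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a parallel solver for space-time discretizations of linear parabolic
equations whose coefficients are finite sums of products of piecewise H\"older
functions of time and of space. The spatial operator need not be symmetric. The
solver applies to full, sparse and locally refined sparse grids drawn from
uniformly refined hierarchies in time and space. On a grid with $N$ unknowns and
$\cO(\log N)$ levels, it attains algebraic tolerance $\epsilon$ with
$\cO(N\log\epsilon^{-1})$ operations in $\cO(\log N+\log\epsilon^{-1})$ parallel
steps. If the best approximation error decays algebraically along a geometrically
growing sequence of nested grids, it attains that accuracy with $\cO(N)$
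operations in $\cO(\log N)$ steps. The earlier bound, for full grids, was
$\cO(\log^2N)$. We also give a variant that selects its own unknowns. For
piecewise constant coefficients in $d$ space dimensions, and data supplied in
order of size, it realizes every best $N$-term rate below $1/(2d-2)$ with
$\cO(N)$ operations in $\cO(\log N)$ steps. All bounds assume exact arithmetic
and disregard communication and processor allocation.
\end{abstract}

\section{Introduction}
This paper concerns the number of sequential steps needed to solve a parabolic
evolution equation when the total number of operations has to stay proportional
to the number of unknowns.

A simultaneous discretization in space and time removes the sequential loop of
time-stepping; see \cite{Gan15} for a survey of time-parallel methods. Minimal
residual discretizations are moreover quasi-optimal \cite{And13,SW21a,SW21b}.
They admit trial spaces much smaller than full tensor products. On \emph{sparse
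grids}, a smooth evolution is resolved with about as many unknowns as one
stationary problem \cite{GO07,And13}, and \emph{adaptive sparse grids} allow
local refinement as well \cite{SvVW}. Linear serial cost is known in these
settings \cite{SvVW,vVW23}. Our subject is the parallel cost.

\paragraph{Parallel complexity.}
The \emph{work} of an algorithm is its number of arithmetic operations, each with
at most two operands. Its \emph{depth}, or parallel complexity, is the length of
the longest chain of dependent operations. As in \cite{vVW20}, arithmetic is
exact, element matrices and load vectors are given, and we do not charge for
communication or for assigning operations to processors. The runtime on $P$
processors is then $\cO(\text{work}/P+\text{depth})$ \cite{Bre74}.

Consider first a full grid with $N_t$ unknowns in time and $N_x$ in space, and
$N=N_tN_x$. Horton, Vandewalle and Worley \cite{HVW95} obtained polylogarithmic
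depth from multigrid waveform relaxation. Neum\"uller and Smears \cite{NS19} use
a fast Fourier transform in time, at work $\cO(N\log N_t)$ per iteration. The
work closest to ours is that of van Veneti\"e and Westerdiep \cite{vVW20}, who,
following Andreev \cite{And16}, combine wavelets in time with multigrid in space.
For the reaction-diffusion equation they reach a fixed algebraic tolerance in
work $\cO(N)$ and depth $\cO(\log N)$. With nested iteration they reach
discretization accuracy in work $\cO(N)$ and depth $\cO(\log^2N)$, which matches
the classical bound for elliptic full multigrid \cite{Bra81}. Later work provides
preconditioners for adaptive sparse grids \cite{SvVW}, for locally refined
prismatic meshes \cite{DSS25}, and for systems condensed in time \cite{CMS27}. We
know of no published parabolic solver that improves on depth $\cO(\log^2N)$ at
linear work.

The square arises because $\cO(\log N)$ iterations are run one after another,
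and each of them traverses all levels. Worley's lower bound \cite{Wor91} is only
logarithmic.

\paragraph{Our contribution.}
We make the number of iterations and the number of levels add instead of
multiply (Theorem~\ref{thm:main}). We assume that the coefficients are finite
sums of products of piecewise H\"older functions of time and of space, and that
the underlying meshes arise by uniform refinement of fixed coarse ones. This
includes the constant coefficients of \cite[\S4]{vVW20}. On full grids we solve
the Schur complement equation of that paper, with one particular admissible
preconditioner on the test space. The bounds compare as follows.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
accuracy & & work & time on $N_t$ processors & depth\\
\midrule
tolerance $\epsilon$ & \cite{vVW20} & $N\log\epsilon^{-1}$ &
 $N_x\log N_t\,\log\epsilon^{-1}$ & $\log N\,\log\epsilon^{-1}$\\
 & here & $N\log\epsilon^{-1}$ & $N_x\log\epsilon^{-1}+\log N_t$ &
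 $\log N+\log\epsilon^{-1}$\\
\midrule
discretization error & \cite{vVW20} & $N$ & $N_x\log N_t$ & $\log^2N$\\
(of algebraic order) & here & $N$ & $N_x+\log N_t$ & $\log N$\\
\bottomrule
\end{tabular}
\end{center}
When $\log N_t\eqsim\log N_x$, the last depth bound is optimal already for the
heat equation (Proposition~\ref{prop:lower}). We need neither symmetry nor
elliptic regularity.

The theorem is not limited to full grids. The same work and depth bounds hold on
every adaptive sparse grid with $\cO(\log N)$ levels, with $N$ its actual number
of unknowns. The levels of such a grid form a two-dimensional lattice, and it
couples basis functions that are long in time and narrow in space with others
that are short and wide. As one consequence, in $d\ge2$ space dimensions a
solution in $H^2(I;H^2(\Omega))$ is computed to first-order accuracy on the whole
time interval in work $\cO(N_x)$ and depth $\cO(\log N_x)$
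(Corollary~\ref{cor:sparse}).

Finally, the unknowns need not be prescribed. Under the compressibility and data
access assumptions customary for adaptive wavelet methods
\cite{CDD01,CDD02,SS09}, Theorem~\ref{thm:adaptive} gives a nonlinear algorithm
with the best $N$-term rate, linear work and logarithmic depth. For our wavelets
and piecewise constant coefficients it covers the rates below $1/(2d-2)$.

Our algorithms are Richardson iterations in which distant levels read outdated
iterates. Letting all levels work concurrently goes back to Gannon and Van
Rosendale \cite{GVR86}; see also \cite{WC19}. The tolerance of damped iterations
to delays is classical \cite{BT89}, as is the use of delays to pipeline a circuit
\cite{LS91}. Here the delays grow with the number of levels, and the task is to
keep the convergence rate uniform and the work linear in spite of that.

\paragraph{Organization of this paper.}
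We set up the discretization in \S\ref{sec:problem}. In \S\ref{sec:solving} we
define the delayed iteration, prove that it converges, and implement it. The main
theorem, its consequences and the lower bound are in \S\ref{sec:complexity}. The
adaptive variant follows in \S\ref{sec:adaptive}, and \S\ref{sec:conclusion}
discusses limitations.

\paragraph{Notations.}
We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of grids, levels and
iteration counts, and $f\eqsim g$ if also $g\lesssim f$. Constants may depend on
the coefficients, the coarsest meshes and the polynomial degrees. An unlabelled
norm or inner product is that of $L_2$ for functions and that of $\ell_2$ for
vectors; matrices carry the spectral norm. A matrix is \emph{uniformly sparse} if
each row and column has $\cO(1)$ nonzeros. We put $x_+:=\max(x,0)$.

\section{Quasi-optimal approximations on sparse space-time grids}\label{sec:problem}
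Let $I:=(0,1)$, let $\Omega\subset\R^d$ be a bounded, connected Lipschitz
polytope, and let $H:=L_2(\Omega)$ and $V:=H^1_0(\Omega)$. Fix a partition of $I$
and a conforming triangulation of $\Omega$ with an interior vertex. We call their
elements the \emph{cells of level $0$}. Consider
\[
 a(t;\eta,\zeta):=\int_\Omega D\nabla\eta\cdot\nabla\zeta
   +(\vec v\cdot\nabla\eta)\zeta+c\,\eta\zeta\,dx,
 \qquad a(t;\eta,\eta)\gtrsim\|\eta\|_V^2 .
\]
We assume throughout:
\begin{itemize}
\item[(A)] Each entry of $D$, $\vec v$ and $c$ is a finite sum of products
$\alpha_1(t)\alpha_2(x)$ whose factors are uniformly H\"older continuous on every
cell of level $0$.
\end{itemize}
Put $X:=L_2(I;V)\cap H^1(I;V')$, $Y:=L_2(I;V)$, $\gamma_0w:=w(0)$ and
\[
 (Bw)(v):=\int_I\langle\partial_tw,v\rangle+a(t;w,v)\,dt .
\]
The map $(B,\gamma_0)\colon X\to Y'\times H$ is an isomorphism \cite{SS09}. Given
$(g,u_0)\in Y'\times H$, we seek $u\in X$ with $Bu=g$ and $\gamma_0u=u_0$.

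\subsection{Wavelets in time and in space}
Fix degrees $p_t,p_x\ge1$. The cells of level $\ell+1$, in time or in space,
arise from those of level $\ell$ by $r$ uniform dyadic (Freudenthal) refinements,
where $r$ is the constant from Lemma~\ref{lem:wavelets}. With $b:=2^r$, a cell of
level $\ell$ has diameter $\eqsim b^{-\ell}$. Cells have parents, children and
siblings, and all cells of level $0$ count as siblings. Any dyadic refinement of
a fixed mesh belongs to such a hierarchy if we start from that mesh or from one
of its first $r-1$ refinements. So the grouping loses no generality.

Let $V_\ell\subset V$ be the Lagrange space of degree $p_x$ on level $\ell$, and
let $V_{-1}:=\{0\}$. Let $W_\ell$ be the $L_2$-orthogonal complement of
$V_{\ell-1}$ in $V_\ell$, with orthogonal projector $\Delta_\ell$. The multilevel
norm equivalence \cite{Osw94} and its dual read
\begin{equation}\label{eq:oswald}
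 \|\eta\|_V^2\eqsim\sum_\ell b^{2\ell}\|\Delta_\ell\eta\|^2,\qquad
 \|\eta\|_{V'}^2\eqsim\sum_\ell b^{-2\ell}\|\Delta_\ell\eta\|^2 .
\end{equation}
The first equivalence holds also for $H^1(I)$ and the continuous piecewise
polynomials of degree $p_t$, without boundary conditions.

The following construction is that of \cite{Ste98,DS99}. Taking $r$ large makes
it available in every degree.

\begin{lem}\label{lem:wavelets}
For $r$ large enough, depending only on $d$, $p_t$ and $p_x$, each $W_\ell$ has
a basis $\Psi_\ell$ that is $L_2$-stable uniformly in $\ell$. Each member is a
combination of $\cO(1)$ neighbouring nodal basis functions of $V_\ell$. The same
holds in time.
\end{lem}
\begin{proof}
Normalize the nodal functions $\phi_{\ell,z}$ in $L_2$, and let $\Psi_0$ be the
nodal basis. For a cell $K$ of level $\ell-1$, let $Z_K$ be spanned by the
$\phi_{\ell,z}$ with $z$ interior to $K$. On the reference cell, the polynomials
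of degree $p_x$ orthogonal to $Z_K$ form finite-dimensional spaces that decrease
with $r$. By density their intersection is $\{0\}$. So for large $r$ no nonzero
such polynomial exists. We also take $r$ so large that $\dim Z_K$ exceeds the
dimension of the polynomial space.

For each node $z$ of $V_{\ell-1}$, choose a cell $K\ni z$ of level $\ell-1$ and
a function $\theta_z\in Z_K$ with
$\langle\theta_z,\phi_{\ell-1,z'}\rangle=\delta_{zz'}$ for all $z'$. Up to
scaling we take it from a fixed list on the reference cell. The $\theta_z$ that
belong to one cell are linearly independent. Exchange them for equally many nodal
functions of $Z_K$, by a rule fixed on the reference cell. Only finitely many
local configurations occur, so the result is a uniformly stable basis of
$V_\ell$. Replace each nodal function $\phi$ remaining in it by
\[
 \psi:=\phi-\sum_z\langle\phi,\phi_{\ell-1,z}\rangle\theta_z\in W_\ell .
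\]
This change of basis is block unit triangular with a bounded off-diagonal block,
so it preserves uniform stability. The number of functions $\psi$ is
$\dim W_\ell$. The proof in time is the same.
\end{proof}

We denote the spatial wavelets by $\psi_\nu$ and the temporal ones by
$\sigma_\lambda$, with levels $|\nu|$ and $|\lambda|$. For testing we use
discontinuous orthonormal wavelets $\xi_\mu$ of degree $p_t$ \cite{Alp93}. Those
of level at most $j$ span the piecewise polynomials on level $j$, and each one of
level $j\ge1$ is supported on a single cell of level $j-1$.

We \emph{attach} each $\psi_\nu$ and $\sigma_\lambda$ to a cell of its own level
that contains its node, and each $\xi_\mu$ to a cell of its own level in its
support. Each cell carries $\cO(1)$ wavelets. Each family of siblings carries at
least one $\psi_\nu$, or $\sigma_\lambda$ respectively. By \eqref{eq:oswald}, the
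families
\begin{equation}\label{eq:bases}
 \Big\{\frac{\sigma_\lambda\otimes\psi_\nu}{b^{|\nu|}+b^{|\lambda|-|\nu|}}\Big\}
 \qquad\text{and}\qquad
 \big\{b^{-|\nu|}\,\xi_\mu\otimes\psi_\nu\big\}
\end{equation}
are Riesz bases of $X$ and $Y$. In these bases, let $\bB$ and $\bGa$ be the
matrices of $B$ and $\gamma_0'\gamma_0$, and let $\bu$ be the coefficient vector
of $u$. The load vectors of $g$ and $\gamma_0'u_0$ are $\bg=\bB\bu$ and
$\bu_0=\bGa\bu$.

\subsection{Grids and the Schur complement equation}
A finite set $\Lambda$ of pairs $(T,K)$ of a temporal and a spatial cell is
\emph{lower} if it is closed under replacing either cell by its parent. A
nonempty lower set is a \emph{grid} if it is also closed under replacing either
cell by a sibling. This is our version of the adaptive sparse grids of
\cite{SvVW}. Let $\lev\Lambda$ be the largest sum $j+\ell$ of the levels of a
pair in $\Lambda$. A \emph{full grid} consists of all pairs with $j\le J$ and
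$\ell\le L$.

The \emph{neighbourhood} $\Lambda^R$ consists of the pairs $(T',K')$ for which
some $(T,K)\in\Lambda$ with the same levels $(j,\ell)$ satisfies
$\dist(T,T')\le Rb^{-j}$ and $\dist(K,K')\le Rb^{-\ell}$. It is lower, because
passing to parents does not increase distances. For fixed $R$ we have
$\#\Lambda^R\lesssim\#\Lambda$. Moreover
$(\Lambda^R)^{R'}\subset\Lambda^{R+R'+C}$ for a constant $C$.

Let $X^\Lambda$ be spanned by the trial functions attached to $\Lambda$, so that
$\dim X^\Lambda\eqsim\#\Lambda$. Let $Y^\Lambda$ be spanned by the test functions
attached to $\Lambda^{R_0}$. Both $\sigma_\lambda$ and $\sigma_\lambda'$ are
combinations of those $\xi_\mu$ with $|\mu|\le|\lambda|$ that overlap
$\sigma_\lambda$. We can therefore fix $R_0$ such that
\begin{equation}\label{eq:incl}
 \sigma_\lambda\otimes\psi_\nu\in X^\Lambda\quad\Longrightarrow\quad
 \sigma_\lambda\otimes\psi_\nu,\ \sigma_\lambda'\otimes\psi_\nu\in Y^\Lambda .
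\end{equation}
Let $\bP_X^\Lambda$ and $\bP_Y^\Lambda$ be the corresponding coordinate
projectors. The discrete solution $u^\Lambda\in X^\Lambda$ has the coefficient
vector $\bw^\Lambda$ that solves
\begin{equation}\label{eq:schur}
 \bS^\Lambda\bw^\Lambda=\bP_X^\Lambda(\bB^\top\bP_Y^\Lambda\bg+\bu_0),\qquad
 \bS^\Lambda:=\bP_X^\Lambda(\bB^\top\bP_Y^\Lambda\bB+\bGa)\bP_X^\Lambda .
\end{equation}
We put $\br^\Lambda:=\bP_Y^\Lambda(\bg-\bB\bw^\Lambda)$ and
$E(\Lambda):=\inf_{w\in X^\Lambda}\|u-w\|_X$.

On a full grid, $X^\Lambda$ and $Y^\Lambda$ are the spaces of \cite[\S4]{vVW20}.
Equation \eqref{eq:schur} is then the Schur complement equation of that paper
with spatial preconditioner
$\mathbf K_{\mathbf x}=\mathbf W\operatorname{diag}(b^{-2|\nu|})\mathbf W^\top$,
where $\mathbf W$ maps wavelet to nodal coordinates. This choice is admissible by
\eqref{eq:oswald}.

Stability follows along the lines of \cite{And13,SW21b}.

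\begin{lem}\label{lem:stable}
On the range of $\bP_X^\Lambda$, the spectrum of $\bS^\Lambda$ lies in a compact
subset of $(0,\infty)$ that does not depend on the grid. Furthermore
$\|\bu-\bw^\Lambda\|+\|\br^\Lambda\|\lesssim E(\Lambda)$.
\end{lem}
\begin{proof}
Let $w\in X^\Lambda$ have coefficients $\bw$, and put
\[
 F:=\sup_{0\ne v\in Y^\Lambda}\frac{(Bw)(v)}{\|v\|_Y}\eqsim\|\bP_Y^\Lambda\bB\bw\| .
\]
By \eqref{eq:incl} we may test with $w$. Coercivity gives
$\|w\|_Y^2\lesssim(Bw)(w)+\frac12\|w(0)\|^2$, and so
$\|w\|_Y\lesssim F+\|w(0)\|$. By \eqref{eq:incl} we may also test with
$v:=\sum_\ell b^{-2\ell}\Delta_\ell\partial_tw$. From \eqref{eq:oswald},
$\|v\|_Y\eqsim\|\partial_tw\|_{Y'}$ and
$\int_I\langle\partial_tw,v\rangle\eqsim\|\partial_tw\|_{Y'}^2$. Hence
$\|\partial_tw\|_{Y'}\lesssim F+\|w\|_Y$. Together these bounds give
$\|\bw\|^2\lesssim\bw^\top\bS^\Lambda\bw$. The upper bound holds because $\bB$
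and $\bGa$ are bounded.

For any $\bw$ in the range of $\bP_X^\Lambda$ we have
$\bS^\Lambda(\bw^\Lambda-\bw)
=\bP_X^\Lambda(\bB^\top\bP_Y^\Lambda\bB+\bGa)(\bu-\bw)$. This gives
$\|\bu-\bw^\Lambda\|\lesssim E(\Lambda)$. Finally
$\br^\Lambda=\bP_Y^\Lambda\bB(\bu-\bw^\Lambda)$.
\end{proof}

\section{Solving efficiently with delayed products}\label{sec:solving}

\subsection{Decay between levels}
Let $\bM$ be one of $\bB$, $\bB^\top$ and $\bGa$. To the block of $\bM$ that maps
levels $(j,\ell)$ to levels $(j',\ell')$ we assign the \emph{delay}
\[
 (j-j')_++(\ell-\ell')_+ .
\]
Thus only a passage from finer to coarser levels is delayed. Let $\bM^{(i)}$
consist of the blocks of delay $i$, so that $\bM=\sum_{i\ge0}\bM^{(i)}$. Note
that $(\bB^\top)^{(i)}$ is not the transpose of $\bB^{(i)}$.

\begin{lem}\label{lem:decay}
There is a $\kappa\in(0,1)$ with $\|\bM^{(i)}\|\lesssim\kappa^i$ for all three
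matrices.
\end{lem}
\begin{proof}
We start with an estimate of strengthened Cauchy--Schwarz type in one variable,
time or space. Let $\alpha$ be $1$ or a factor from (A), and let
$\gamma\le\frac12$ be a common H\"older exponent. Let $f$ be a piecewise
polynomial of bounded degree on level $\ell$, and let $w$ be a combination of
wavelets of level $\ell'=\ell+k>\ell$. Put $h:=b^{-\ell}$ and $\delta:=b^{-k/2}$.

On each cell of level $\ell$, mollify $\alpha$ at scale $\delta h$. Multiply the
result by $f$ and by a cutoff that vanishes within distance $\delta h$ of the
cell boundary and equals one beyond distance $2\delta h$. The strip where the
cutoff differs from one has relative volume $\lesssim\delta$. By inverse
inequalities for $f$, the resulting function $F\in H^1_0$ satisfies
\[
 \|\alpha f-F\|\lesssim\delta^\gamma\|f\|,\qquad
 \|\nabla F\|\lesssim(\delta h)^{-1}\|f\|=\delta\,b^{\ell'}\|f\| .
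\]
Since $w$ is orthogonal to the finite element space of level $\ell'-1$, we have
$|\langle F,w\rangle|\lesssim b^{-\ell'}\|\nabla F\|\|w\|$. If $w$ belongs to one
of the two continuous families and $\partial$ is a first derivative, then
$|\langle F,\partial w\rangle|\le\|\nabla F\|\|w\|$ and
$\|\partial w\|\lesssim b^{\ell'}\|w\|$. Consequently
\[
 |\langle\alpha f,w\rangle|\lesssim b^{-\gamma k/2}\|f\|\|w\|,\qquad
 |\langle\alpha f,\partial w\rangle|\lesssim b^{\ell'}b^{-\gamma k/2}\|f\|\|w\| .
\]
Now consider a form $\int\alpha\,\partial^{m}v\,\partial^{m'}w$ with
$m,m'\in\{0,1\}$, where derivatives fall only on continuous wavelets. Take for
$f$ the factor of lower level. It follows that the block of this form between
levels $\ell$ of $v$ and $\ell'$ of $w$ has norm
\begin{equation}\label{eq:onedim}
 \lesssim b^{m\ell+m'\ell'}\,b^{-\gamma|\ell-\ell'|/2}.
\end{equation}
For $\ell=\ell'$ this is just the inverse inequality.

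By (A), $\bB$ is a finite sum of Kronecker products of such matrices, scaled as
in \eqref{eq:bases}. For the terms that come from $a$, the factor in front of
the decay is at most $b^{\ell+\ell'}$, and the scaling cancels it. For the term
that comes from $\partial_t$, the spatial factor is the mass matrix, which
vanishes for $\ell\ne\ell'$. There the scaling cancels the factor $b^j$. So every
block of $\bB$ has norm
\begin{equation}\label{eq:block}
 \lesssim b^{-\gamma(|j-j'|+|\ell-\ell'|)/2}.
\end{equation}

The blocks of $\bGa$ also vanish for $\ell\ne\ell'$. Only $\cO(1)$ wavelets
$\sigma_\lambda$ of level $j$ are nonzero at $0$, and their values there are
$\lesssim b^{j/2}$. Since $b^{j/2}/(b^\ell+b^{j-\ell})\le b^{-|j/2-\ell|}$, the
block has norm
$\lesssim b^{-|j/2-\ell|-|j'/2-\ell|}\le b^{-|j-j'|/2}$. So \eqref{eq:block}
holds for $\bGa$ as well.

The blocks with a fixed offset $(j-j',\ell-\ell')$ form a matrix whose norm is
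the supremum of their norms. Summation over the offsets of delay $i$ gives
$\|\bM^{(i)}\|\lesssim(i+1)b^{-\gamma i/2}$.
\end{proof}

\subsection{The delayed iteration}
Let $\Lambda(0)\subset\Lambda(1)\subset\cdots$ be grids, one for each step, with
repetitions allowed. Put $\bw^n:=0$ for $n\le0$ and $\br^n:=0$ for $n<0$. For
$n\ge0$ define
\begin{equation}\label{eq:iter}
\begin{aligned}
 \br^n&:=\bP_Y^{\Lambda(n)}\Big(\bg-\sum_{i\ge0}\bB^{(i)}\bw^{n-i}\Big),\\
 \bw^{n+1}&:=\bw^n+\omega\,\bP_X^{\Lambda(n)}\Big(\bu_0
   +\sum_{i\ge0}\big((\bB^\top)^{(i)}\br^{n-i}-\bGa^{(i)}\bw^{n-i}\big)\Big).
\end{aligned}
\end{equation}
Without delays and on a fixed grid, this would be Richardson's iteration for
\eqref{eq:schur}. Since it has memory, we measure the distance of its whole
history to a pair $(\bw,\br)$:
\[
 H_n(\bw,\br):=\sup_{i\ge0}\rho^i\big(\|\bw^{n-i}-\bw\|+\|\br^{n-i-1}-\br\|\big).
\]

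\begin{lem}\label{lem:contract}
There are constants $\omega>0$, $\rho\in(0,1)$ and $C_*$, independent of the
grids, with the following property. If
$\Lambda(n)=\dots=\Lambda(n+k-1)=\Lambda$, then
\[
 H_{n+k}(\bw^\Lambda,\br^\Lambda)\le C_*\rho^k\,H_n(\bw^\Lambda,\br^\Lambda).
\]
\end{lem}
\begin{proof}
Shift the step index so that $n=0$, and continue the iteration on $\Lambda$
indefinitely. We drop the superscript $\Lambda$ on the projectors. Put
$\be^m:=\bw^m-\bw^\Lambda$, $\by^m:=\br^m-\br^\Lambda$ and
$A:=H_0(\bw^\Lambda,\br^\Lambda)$. The grids are nested, so
$\be^m=\bP_X\be^m$. The constant sequence $(\bw^\Lambda,\br^\Lambda)$ satisfies
the recursion \eqref{eq:iter}. Hence for $m\ge0$,
\[
 \by^m=-\bP_Y\sum_i\bB^{(i)}\be^{m-i},\qquad
 \be^{m+1}=\be^m+\omega\bP_X\sum_i\big((\bB^\top)^{(i)}\by^{m-i}-\bGa^{(i)}\be^{m-i}\big).
\]
We will take $\omega\le1$ and $\rho\ge\max(\frac12,\sqrt\kappa)$. The terms with
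$i>m$ then have total norm
$\lesssim A\sum_{i>m}\kappa^i\rho^{m-i}\lesssim A\kappa^m$.

Introduce the formal power series $\be(z):=\sum_{m\ge0}\be^mz^m$ and
$\by(z):=\sum_{m\ge0}\by^mz^m$, and let $\bM(z):=\sum_i\bM^{(i)}z^i$. The
recursion becomes
\begin{equation}\label{eq:gen}
 \by(z)=-\bP_Y\bB(z)\be(z)+\bh_1(z),\qquad
 \big[\Id-z(\Id-\omega\bS(z))\big]\be(z)=\bh_2(z),
\end{equation}
where
\[
 \bS(z):=\bP_X\big((\bB^\top)(z)\,\bP_Y\bB(z)+\bGa(z)\big)\bP_X
\]
acts on the complexified range of $\bP_X$. The functions $\bh_1$ and $\bh_2$
collect $\be^0$ and the terms with $i>m$. On the disc $|z|\le\kappa^{-1/2}$ they
are analytic, with norms $\lesssim A$. By Lemma~\ref{lem:decay}, $\bS(z)$ and its
derivative are bounded there by a constant $C_0$ that is independent of $\omega$
and $\Lambda$. By Lemma~\ref{lem:stable}, the symmetric matrix
$\bS(1)=\bS^\Lambda$ has its spectrum in $[c_0,C_0]$ for a constant $c_0>0$.

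Put $\rho:=(1+c_0\omega/4)^{-1}$. Fix $\omega\le\min\{1,c_0/(8C_0^2)\}$ so small
that $\rho\ge\max(\frac12,\sqrt\kappa)$. Let $|z|\le\rho^{-1}$, and distinguish
two cases.

If $|1-z|\ge4C_0\omega$, write the bracket in \eqref{eq:gen} as
$(1-z)\Id+\omega z\bS(z)$. The second term has norm at most $2C_0\omega$. So the
bracket has an inverse of norm at most $(2C_0\omega)^{-1}$.

If $|1-z|<4C_0\omega$, then $\|\bS(z)-\bS(1)\|\le4C_0^2\omega\le c_0/2$. Therefore
\[
 \|z(\Id-\omega\bS(z))\|\le(1+c_0\omega/4)(1-c_0\omega/2)\le1-c_0\omega/4 ,
\]
and the bracket has an inverse of norm at most $4/(c_0\omega)$.

Thus $\be(z)$ and $\by(z)$ are the Taylor series of analytic functions of norm
$\lesssim A$ on $|z|\le\rho^{-1}$. Cauchy's estimate gives
$\|\be^m\|+\|\by^m\|\lesssim A\rho^m$ for $m\ge0$. This bounds the terms of $H_k$
with $i<k$. Those with $i\ge k$ are at most $\rho^kA$ by definition.
\end{proof}

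\subsection{Applying the delayed matrices}
The matrices in \eqref{eq:iter} are not uniformly sparse, and the sums run over
the whole history. Still, one step costs only as much as a sparse product. We use
the unidirectional principle \cite{BZ96}, which was extended to lower sets in
\cite{KS14,vVW23}, and insert one delay at every passage from a cell to its
parent.

\begin{lem}\label{lem:cost}
The first $n_*$ steps of \eqref{eq:iter} can be carried out exactly in work
$\cO\big(\sum_{n<n_*}\#\Lambda(n)\big)$ and depth
$\cO\big(n_*+\lev\Lambda(n_*-1)\big)$.
\end{lem}
\begin{proof}
Up to diagonal scalings, each of $\bB$, $\bB^\top$ and $\bGa$ is a finite sum of
Kronecker products of matrices of forms in one variable. On any level, such a
form is a sum of contributions $c_K(\cdot,\cdot)$ of the cells, and $c_K$ is the
sum of the contributions of the children of $K$. For the form $v(0)w(0)$ only the
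first cell contributes.

\paragraph{One variable.}
Write $\psi_\nu$ for the input wavelets and $\tilde\psi_\mu$ for the output
wavelets of such a form. Split its matrix as $\bL+\bU$, where $\bL$ has the
entries with $|\nu|\le|\mu|$ and $\bU$ those with $|\nu|>|\mu|$. Let
$(x^n_\nu)$ be the input at step $n$, and let $|K|$ denote the level of $K$.

The part $\bL$ has no delay. For each cell we compute a polynomial $p_K^n$, and
from these the output:
\[
 p_K^n:=p^n_{\operatorname{parent}(K)}\big|_K+\sum_{|\nu|=|K|}x_\nu^n\psi_\nu|_K,
 \qquad y^n_\mu:=\sum_{|K|=|\mu|}c_K(p_K^n,\tilde\psi_\mu).
\]
On level $0$ the parent term is absent.

For $\bU$ we compute for each cell a functional $m^n_K$ on the polynomials $\pi$
of degree $p_t$ or $p_x$, respectively:
\[
 m_K^n(\pi):=\sum_{K'\text{ child of }K}\Big(m_{K'}^{n-1}(\pi|_{K'})
   +\sum_{|\nu|=|K'|}x_\nu^{n-1}c_{K'}(\psi_\nu,\pi)\Big),
 \qquad y^n_\mu:=\sum_{|K|=|\mu|}m_K^n(\tilde\psi_\mu|_K).
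\]
All quantities are zero for $n<0$. By induction, $m_K^n$ contains the input of
level $|K|+i$ taken at step $n-i$, for every $i\ge1$. So this applies $\bU$ with
exactly the required delays. In both schemes each quantity consists of $\cO(1)$
numbers and depends on $\cO(1)$ others.

\paragraph{Two variables.}
Expand $(\bL_t+\bU_t)\otimes(\bL_x+\bU_x)$ into four products. Apply each product
one variable at a time, with the index of the other variable held fixed.
\emph{In the two mixed products, apply the $\bU$-factor first.} Delays add under
composition, so we obtain the sums in \eqref{eq:iter}. Each intermediate quantity
belongs to a step and to a pair of cells, with $\cO(1)$ quantities for each.

At step $n$ we compute only the quantities that belong to $\Lambda(n)^R$, for a
constant $R$, and treat all others as zero. This gives the work bound. We show
that for $R$ large enough the result is unchanged.

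Expand an output needed at step $n$ as a sum over dependency paths. The output
lies in $\Lambda(n)^{R_0}$. A contributing path starts at a nonzero input of some
step $n'\le n$, which lies in $\Lambda(n')^{R_0}$. The path first runs through at
most two $\bU$-factors. In each of them it moves to a nearby cell of the same
level, then repeatedly to the parent, and then once more to a nearby cell.
Neighbourhoods are lower. So this part of the path stays in $\Lambda(n')^R$,
which is contained in the sets used at all later steps. The rest of the path runs
through at most two $\bL$-factors, entirely within step $n$. Read backwards from
the output, it makes moves of the same kind, and so it stays in $\Lambda(n)^R$.
Hence no contributing path is cut.

\paragraph{Depth.}
Give a quantity of step $n$ and levels $(j,\ell)$ the height $2n+j+\ell$. A
dependency is of one of four kinds:
\begin{itemize}
\item from a parent to a child within one step, which raises the height by $1$;
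\item from a child to its parent in the next step, which raises it by $1$;
\item to the next step on the same levels, which raises it by $2$;
\item within the same step and the same levels.
\end{itemize}
Only $\cO(1)$ dependencies of the last kind can follow one another, since a step
consists of a bounded number of factors, scalings and additions. The heights lie
between $0$ and $2n_*+\lev\Lambda(n_*-1)$, which proves the depth bound.
\end{proof}

\section{Parallel complexity}\label{sec:complexity}
The input of the algorithm consists of $\bP_Y^\Lambda\bg$, $\bP_X^\Lambda\bu_0$
and the element matrices of the forms $c_K$. Its output is the coefficient vector
of a function $\tilde u\in X^\Lambda$.

\begin{thm}\label{thm:main}
Assume (A). Let $\Lambda$ be any grid, and let $N:=\#\Lambda\eqsim\dim X^\Lambda$.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le\frac12$, a function $\tilde u$ with
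$\|u^\Lambda-\tilde u\|_X\le\epsilon\|u\|_X$ can be computed in
\[
 \text{work }\cO(N\log\epsilon^{-1})\quad\text{and depth }
 \cO(\lev\Lambda+\log\epsilon^{-1}).
\]
\item[(b)] Let $\Lambda_0\subset\dots\subset\Lambda_M=\Lambda$ be grids with
$\#\Lambda_{m+1}\ge2\,\#\Lambda_m$, and fix $q\in(0,1)$. A function $\tilde u$
with
\begin{equation}\label{eq:nested}
 \|u-\tilde u\|_X\lesssim\sum_{m=0}^Mq^{M-m}E(\Lambda_m)+q^{M+1}\|u\|_X
\end{equation}
can be computed in
\[
 \text{work }\cO(N)\quad\text{and depth }\cO(\lev\Lambda+\log N),
\]
with constants that depend on $q$.
\end{enumerate}
In particular, suppose in (b) that $\lev\Lambda\lesssim\log N$, that
$\#\Lambda_m\eqsim\beta^m$ for some $\beta\ge2$, and that
$E(\Lambda_m)\lesssim(\#\Lambda_m)^{-s}$ for some $s>0$. Then an error
$\cO(N^{-s})$ is reached in work $\cO(N)$ and depth $\cO(\log N)$, and hence in
time $\cO(N/P+\log N)$ on any number $P$ of processors.
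\end{thm}
\begin{proof}
For (a), run \eqref{eq:iter} with $\Lambda(n)=\Lambda$ for all $n$. By
Lemma~\ref{lem:stable},
\[
 H_0(\bw^\Lambda,\br^\Lambda)=\|\bw^\Lambda\|+\|\br^\Lambda\|\lesssim\|u\|_X .
\]
By Lemma~\ref{lem:contract}, $\cO(\log\epsilon^{-1})$ steps suffice.
Lemma~\ref{lem:cost} gives their cost.

For (b), fix $k\ge1$ with $C_*\rho^k\le q$. Run $k$ steps on each of
$\Lambda_0,\dots,\Lambda_M$ in turn, keeping the history when the grid changes.
By Lemma~\ref{lem:stable} and the triangle inequality,
\[
 |H_n(\bu,0)-H_n(\bw^{\Lambda_m},\br^{\Lambda_m})|\le C\,E(\Lambda_m)
 \qquad\text{for all }n .
\]
Lemma~\ref{lem:contract} therefore gives
\[
 H_{(m+1)k}(\bu,0)\le q\,H_{mk}(\bu,0)+2C\,E(\Lambda_m).
\]
Since $H_0(\bu,0)=\|\bu\|$, induction yields \eqref{eq:nested}. There are
$k(M+1)\lesssim\log N$ steps, and the sizes of their grids sum to at most $2kN$.
Lemma~\ref{lem:cost} gives the cost. For the last statement take
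$q=\frac12\beta^{-s}$.
\end{proof}

\subsection{Two concrete settings: full and sparse grids}
On a full grid we can use the single-scale bases of \cite{vVW20} for input and
output. Let $\tau$ and $h$ be the mesh sizes in time and space, and let
$N=N_tN_x$.

\begin{cor}\label{cor:full}
Assume (A), and let the input and output on a full grid be in single-scale
coordinates.
\begin{enumerate}
\item[(a)] Relative tolerance $\epsilon$ is reached in work
$\cO(N\log\epsilon^{-1})$ and depth $\cO(\log N+\log\epsilon^{-1})$.
\item[(b)] Suppose that the best approximation error on the full grid with levels
$(j,\ell)$ is $\lesssim b^{-s_tj}+b^{-s_x\ell}$ for all $j$ and $\ell$, with
$s_t,s_x>0$. Then an error $\cO(\tau^{s_t}+h^{s_x})$ in $X$ is reached in work
$\cO(N)$ and depth $\cO(\log N)$, and in time $\cO(N_x+\log N_t)$ on $N_t$
processors.
\end{enumerate}
\end{cor}
\begin{proof}
Here $\lev\Lambda=J+L\lesssim\log N$. In each variable, the map from wavelet to
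single-scale coordinates consists of one uniformly sparse operation per level, on
vectors of geometrically growing length. So converting the output costs work
$\cO(N)$ and depth $\cO(\log N)$. The load vectors are converted by the
transposed maps at the same cost. This gives (a).

For (b), put $M:=\max(J,L)$ and let $\Lambda_m$ be the full grid with levels
$(J-M+m)_+$ and $(L-M+m)_+$. With $s:=\max(s_t,s_x)$ we have
$E(\Lambda_m)\lesssim b^{s(M-m)}(\tau^{s_t}+h^{s_x})$. Apply \eqref{eq:nested}
with $q=\frac12b^{-s}$.
\end{proof}

\begin{cor}\label{cor:sparse}
Assume (A), let $d\ge2$ and $p_t=p_x=1$, and suppose that
$u\in H^2(I;H^2(\Omega)\cap V)$. Let $h=b^{-L}$ and $N_x=\dim V_L$. On the sparse
grid of all pairs with $j+\ell\le L$, the wavelet coefficients of a function
$\tilde u$ with $\|u-\tilde u\|_X=\cO(h)$ can be computed in work $\cO(N_x)$ and
depth $\cO(\log N_x)$.
\end{cor}
\begin{proof}
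Let $\Lambda_m$ consist of all pairs with $j+\ell\le m$. Then
$\#\Lambda_{m+1}\ge b\,\#\Lambda_m$ and
$\#\Lambda_m\eqsim\sum_{j+\ell\le m}b^{j+d\ell}\eqsim b^{dm}$. The usual sparse
grid estimate applies. The component of $u$ on levels $(j,\ell)$ has $L_2$-norm
$\lesssim b^{-2j-2\ell}$, and hence $X$-norm
$\lesssim b^{-2j-\ell}+b^{-j-3\ell}$. Summing squares over $j+\ell>m$ gives
$E(\Lambda_m)\lesssim b^{-m}$. Apply Theorem~\ref{thm:main} with $s=1/d$.
\end{proof}

\subsection{Logarithmic depth is necessary}
The following argument adapts that of Worley \cite{Wor91} to our setting.

\begin{prop}\label{prop:lower}
Consider the heat equation with $u_0=0$ on a full grid. Suppose that a circuit
with at most two operands per gate maps the single-scale load vector of $g$ to
the nodal values of a function $\tilde u$, and that for fixed $C,s>0$,
\[
 \|u-\tilde u\|_{L_2(I\times\Omega)}\le CN^{-s}\|g\|_{C^2}
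 \qquad\text{for all }g\in C_c^\infty(I\times\Omega).
\]
Then its depth $\mathcal D$ satisfies
$\mathcal D\ge\log_2\min(N_t,N^{s/3})-\cO(1)$.
\end{prop}
\begin{proof}
Fix nonnegative, nonzero $\varphi\in C_c^\infty(0,1)$ and
$\chi\in C_c^\infty(\Omega)$. Let $Q$ be the product of $(\frac34,1)$ and a ball
compactly contained in $\Omega$. For an integer $1\le k\le N_t$, put
$g_i(t,x):=\varphi(2kt-i)\chi(x)$ for $0\le i<k$. Then
$\|g_i\|_{C^2}\lesssim k^2$. The function $e^{t\Delta}\chi$ is continuous and
positive in $\Omega$ for $t>0$. By Duhamel's formula the solutions therefore
satisfy $u_i\gtrsim1/k$ on $Q$.

Each input is nonzero for only $\cO(1)$ of the $g_i$. Each value $\tilde u(t,x)$
depends on $\cO(2^{\mathcal D})$ inputs, and zero data give $\tilde u=0$. So at
each point at most $C'2^{\mathcal D}$ of the outputs $\tilde u_i$ are nonzero. If
$C'2^{\mathcal D}\le k/2$, then some $\tilde u_i$ vanishes on half of $Q$, and
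hence $1/k\lesssim N^{-s}k^2$. This is false for
$k=\lfloor c'\min(N_t,N^{s/3})\rfloor$ with $c'>0$ small, so
$C'2^{\mathcal D}>k/2$ for this $k$. If this $k$ is zero, there is nothing to
prove.
\end{proof}

On a convex domain, maximal regularity applied to $u$ and its first two time
derivatives gives $\|u\|_{H^2(I;H^2(\Omega))}\lesssim\|g\|_{C^2}$ for such data.
So for $\log N_t\eqsim\log N_x$, the algorithm of Corollary~\ref{cor:full}(b)
meets the hypothesis of the proposition. Its depth is then optimal up to a
constant factor, even among circuits with unrestricted work.

\section{Solving without a prescribed grid}\label{sec:adaptive}
We now let the iteration select its unknowns. The framework is that of Cohen,
Dahmen and DeVore \cite{CDD01,CDD02}, which Schwab and Stevenson \cite{SS09}
applied to parabolic problems. Those methods have optimal work, but each of their
iterations computes global norms and sorts or bins coefficients. We replace these
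operations by soft thresholding with a decreasing threshold (cf.~\cite{BS17}),
and we delay each part of the matrix in proportion to the logarithm of its number
of entries per column.

\subsection{Compressibility}
Write $\bG:=\left[\begin{smallmatrix}\bB\\ \bGa\end{smallmatrix}\right]$ and
$\bd:=\left[\begin{smallmatrix}\bg\\ \bu_0\end{smallmatrix}\right]$, so that
$\bG\bu=\bd$. We call $\bG$ \emph{$\bar s$-compressible} if
$\bG=\sum_{k\ge0}\bG_k$, where $\|\bG_k\|\lesssim2^{-\bar sk}$ and $\bG_k$ has
$\cO(2^k)$ nonzeros per row and column, each computable in $\cO(k+1)$ operations.

\begin{lem}\label{lem:compress}
If the factors in (A) are constant on the cells of level $0$, then $\bG$ is
$\bar s$-compressible for every $\bar s>0$ with $(2d-2)\bar s<1$.
\end{lem}
\begin{proof}
Consider one of the spatial forms and two wavelets whose levels $\ell<\ell'$
differ by $m_x$. Suppose that the support of the finer one has distance at least
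$Cb^{-\ell'}$ from the boundaries of the cells of level $\ell$, with $C$ large.
After integration by parts, the entry is the integral of the finer wavelet
against a polynomial of degree at most $p_x$. On its support this polynomial
agrees with a member of $V_{\ell'-1}$, so the entry vanishes.

Hence a coarse wavelet interacts with $\cO(b^{(d-1)m_x})$ fine ones, and a fine
one with $\cO(1)$ coarse ones. Apart from the powers of $b$ caused by
derivatives, as in \eqref{eq:onedim}, the entries are $\cO(b^{-dm_x/2})$. By
Schur's test the block has norm $\cO(b^{-m_x/2})$. The same argument with $d=1$
applies in time, for a level difference $m_t$.

Treat the scalings and $\bGa$ as in Lemma~\ref{lem:decay}. The part of $\bG$ with
$m_t+m_x=m$ then has norm $\lesssim(m+1)b^{-m/2}$, and it has
$\cO((m+1)b^{(d-1)m})$ nonzeros per row and column. Each entry is obtained from
$\cO(1)$ integrals or point values of polynomials. Choose $\vartheta$ with
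$d-1<\vartheta<1/(2\bar s)$, and put this part into $\bG_k$ when
$2^k\le b^{\vartheta m}<2^{k+1}$.
\end{proof}

For $s>0$ and $p:=(s+\frac12)^{-1}$, let $\mathcal A^s$ be the set of vectors
$\bv$ with $\#\{i:|v_i|>\alpha\}\lesssim\alpha^{-p}$ for all $\alpha>0$. These
are exactly the vectors whose best $N$-term approximations converge like $N^{-s}$
\cite{DeV98}. Summation over dyadic ranges of $|v_i|$ gives
\begin{equation}\label{eq:weak}
 \sum_i\min(|v_i|,\alpha)^2\lesssim\alpha^{2-p}\qquad(\bv\in\mathcal A^s).
\end{equation}
An $\bar s$-compressible matrix maps $\mathcal A^s$ into $\mathcal A^s$ for
$s<\bar s$ \cite{CDD01}. So $\bu\in\mathcal A^s$ implies $\bd\in\mathcal A^s$.

\subsection{The thresholded iteration}
Let $\bG$ be $\bar s$-compressible, and fix $s_1\in(0,\bar s)$. By
well-posedness, $\bB^\top\bB+\bGa$ is bounded and coercive. Let $\tilde\bB$ be
the upper block of a sufficiently long finite partial sum of the $\bG_k$, and let
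$\omega'>0$ be small. Then $\bC:=\omega'[\tilde\bB^\top,\ \Id]$ is uniformly
sparse, and
\[
 \rho_0:=\|\Id-\bC\bG\|<1 .
\]
Choose an integer $\bar t$ so large that
$\theta:=2^{-(s_1+1/2)/\bar t}>\rho_0$. Then choose $k_0$ so large that
\begin{equation}\label{eq:k0}
 \rho_1:=\rho_0+2\|\bC\|\sum_{k>k_0}2^{s_1k}\|\bG_k\|<\theta .
\end{equation}
Put $t_k:=0$ for $k\le k_0$ and $t_k:=\bar tk$ for $k>k_0$.

Let $\bd^n$ retain the entries of $\bd$ of modulus greater than $\theta^n$. Let
$\mathcal S_\alpha$ apply $v\mapsto\operatorname{sign}(v)(|v|-\alpha)_+$ to each
entry. With $\bw^n:=0$ for $n\le0$, we iterate
\begin{equation}\label{eq:adaptive}
 \br^n:=\bd^n-\sum_k\bG_k\bw^{n-t_k},\qquad
 \bw^{n+1}:=\mathcal S_{\theta^n}(\bw^n+\bC\br^n)\qquad(n\ge0).
\end{equation}
In the spirit of \cite{CDD01}, we assume that the data are available in order of
size: the entries that are new in $\bd^n$ are supplied at step $n$. Operations
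are performed only on nonzero vector entries. The set of operations now depends
on the data, and we continue not to charge for assigning them to processors.

\begin{thm}\label{thm:adaptive}
Let $\bG$ be $\bar s$-compressible, and let $\bu\in\mathcal A^s$ for some
$0<s<s_1<\bar s$. For $n\ge1$ put $N:=\theta^{-pn}$. Then the iterate $\bw^n$ of
\eqref{eq:adaptive} has $\cO(N)$ nonzeros and represents a function $w^n$ with
$\|u-w^n\|_X\lesssim N^{-s}$. With the data supplied as above, it is computed in
work $\cO(N)$ and depth $\cO(\log N)$. The constants depend on $s$ and $\bu$, but
the algorithm does not.
\end{thm}
\begin{proof}
Put $\varrho:=\theta^{1-p/2}=\theta^{sp}\ge\theta$. Since
$sp=s/(s+\frac12)<s_1/(s_1+\frac12)$, we have $\varrho^{-\bar t}\le2^{s_1}$.

\paragraph{The error.}
We prove $\|\bu-\bw^m\|\le A\varrho^m$ for all integers $m$. For $m\le0$ this
holds if $A\ge\|\bu\|$. Assume it for $m\le n$, and put $\bv^n:=\bw^n+\bC\br^n$.
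Then
\[
 \bu-\bv^n=(\Id-\bC\bG)(\bu-\bw^n)+\bC(\bd-\bd^n)
   +\bC\sum_{k>k_0}\bG_k(\bw^{n-\bar tk}-\bw^n).
\]
The hypothesis gives $\|\bw^{n-\bar tk}-\bw^n\|\le2A\varrho^n2^{s_1k}$, and
\eqref{eq:weak} gives $\|\bd-\bd^n\|\lesssim\varrho^n$. By \eqref{eq:k0},
\[
 \|\bu-\bv^n\|\le(\rho_1A+C_1)\varrho^n .
\]
Soft thresholding is nonexpansive, and
$\|\bu-\mathcal S_{\theta^n}\bu\|\le C_2\varrho^n$ by \eqref{eq:weak}. Hence
$\|\bu-\bw^{n+1}\|\le(\rho_1A+C_1+C_2)\varrho^n$. The constants $C_1$ and $C_2$
do not depend on $A$. So the induction closes once
$A\ge(C_1+C_2)/(\theta-\rho_1)$. As $\varrho^n=N^{-s}$, this is the error bound.

\paragraph{The support.}
An entry of $\bw^{n+1}$ can be nonzero only if the corresponding entry of $\bu$
or of $\bu-\bv^n$ exceeds $\theta^n/2$ in modulus. So
\[
 \#\supp\bw^{n+1}\lesssim\theta^{-pn}+\theta^{-2n}\varrho^{2n}\lesssim\theta^{-pn}.
\]

\paragraph{The work.}
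With $\br^{-1}:=0$ and $\bd^{-1}:=0$, we update the residual by
\[
 \br^n=\br^{n-1}+(\bd^n-\bd^{n-1})-\sum_k\bG_k(\bw^{n-t_k}-\bw^{n-t_k-1}).
\]
To apply $\bG_k$, distribute each nonzero input over its column by a binary tree,
and sum each row by a balanced binary tree. Then add the results for the
different $k$ in order of decreasing $k$. For the term $k$ this takes depth
$\cO(k+1)$, and $\cO((k+1)2^k)$ operations per nonzero input. The update at step
$n$ therefore costs
\[
 \lesssim\theta^{-pn}\sum_k(k+1)2^k\theta^{pt_k}\lesssim\theta^{-pn},
\]
because $\theta^{p\bar t}=2^{-p(s_1+1/2)}<\frac12$. Summation over the steps
gives $\#\supp\br^n\lesssim\theta^{-pn}$. So applying $\bC$ and thresholding also
cost $\cO(\theta^{-pn})$. The total work is a geometric sum, and it is $\cO(N)$.

\paragraph{The depth.}
Suppose that $\bw^m$ is available at time $Cm$ for $0\le m\le n$, together with
$\br^{m-1}$. The terms with $t_k\ge n$ vanish. Any other term $k$ reaches $\br^n$
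by time $C(n-t_k)+C'(k+1)$, where $C'$ does not depend on $C$. For $C\ge C'$ this
is at most $Cn+C'(k_0+1)$. After $\cO(1)$ further operations we have $\bw^{n+1}$.
For $C$ large this is before time $C(n+1)$. So the depth is
$\cO(n)=\cO(\log N)$.
\end{proof}

For piecewise constant coefficients, Lemma~\ref{lem:compress} shows that the
theorem covers all rates when $d=1$. When $d=2$ it covers all rates below
$\frac12$, which is the rate of linear elements for a smooth stationary problem.
Apart from compressibility, the proof uses only the Riesz basis property, so it
applies to other wavelet bases as well.

\section{Conclusion}\label{sec:conclusion}
For coefficients satisfying (A), the Schur complement equation of a parabolic
problem can be solved in a depth proportional to the number of iterations plus
the number of levels, at linear work per iteration. This holds on full grids and
on all adaptive sparse grids. When the number of levels is logarithmic and the
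error decays algebraically along geometrically growing nested grids,
discretization accuracy costs work $\cO(N)$ and depth $\cO(\log N)$.

Both parts of (A) enter the proof. H\"older continuity gives the decay between
levels, and the product structure gives linear work on sparse grids. Our results
do not cover general measurable coefficients. The adaptive algorithm is limited
by compressibility. With our continuous wavelets it does not reach the highest
rates that the elements allow when $d\ge2$, whereas Theorem~\ref{thm:main} has no
restriction on the rate.

The results are asymptotic, and we report no computations. We have not optimized
$r$ or $\omega$. Whether the saved logarithm outweighs the constants and the cost
of communication on a real machine remains to be tested.

\end{document}
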